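# Coordinate Ascent Representations of Multiplier Methods with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of multipliers is exact coordinate ascent on a concave function of two blocks, obtained by subtracting from the dual functional a convex coupling that does not depend on the problem data. We ask which multiplier updates arise in this way when more blocks are allowed. For regular couplings (differentiable, suitably strictly convex and coercive, and with sufficient ascent), they are exactly the continuous updates with finite-dimensional memory that satisfy one energy inequality. A linear update with rational transfer function $\rho(z)$ qualifies if and only if $|1-\rho(z)|<1$ on the closed unit disk, and a quadratic coupling then suffices. With $K\ge3$ blocks, the supremum of the attainable relaxation factors is $(1+\sqrt{K-1})/2$ for $K\le5$ and $2-2/(K-1)$ for $K\ge5$. One coupling with three blocks gives dual error $O(1/t^2)$ on every problem with bounded dual level sets, although no coupling gives this rate with a constant proportional to the squared initial distance.

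## 1. Introduction

Let $h$ be a closed proper convex function on $\mathbb R^m$ and let $B$ be an $n\times m$ matrix. The program

$$\text{Minimize } h(x)\quad\text{subject to } Bx=b \tag{1.1}$$

has the dual functional $-\psi$, where $\psi(p)=h^*(B^Tp)-\langle b,p\rangle$. The method of multipliers, with its penalty parameter scaled to one, minimizes the augmented Lagrangian at the current multiplier and adds the constraint residual to that multiplier. This is a proximal step for $\psi$ [16]. Tseng [19, §6] showed that it is also exact block coordinate ascent on

$$-\psi(p)-\|p-u\|^2/2 \tag{1.2}$$

(see also [4, §3.4.3]), and so placed it in one family with Han's projection algorithm and the dual coordinate ascent methods.

The multiplier update is often modified by over-relaxation [6], inertia [1] or acceleration [8, 13]. These modifications overshoot on purpose, so they do not look like exact maximizations. Consider, however, the function

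$$-\psi(p)-\|p-u_1-u_2\|^2/2-\|u_1-u_2-u_3\|^2/6. \tag{1.3}$$

Start with $u_3=u_1-u_2$ and put $y=u_1+u_2$. Maximization in $p$ is the proximal step from $y$; let $r=p-y$. The next two maximizations move $u_1$ by $3r/4$ and $u_2$ by $3r/8$, and the last restores $u_3=u_1-u_2$. Thus cyclic coordinate ascent on (1.3) is the method of multipliers over-relaxed by the factor $9/8$. This suggests a converse to Tseng's observation: *which multiplier methods are coordinate ascent methods, and how many blocks do they need?*

We know of no earlier treatment of this question. Tibshirani [18] relates coordinate descent to Dykstra's algorithm and to ADMM. Léger and Aubin-Frankowski [10] write many gradient-type methods as alternating minimization of a two-block surrogate. These works represent particular methods and do not determine the class that can be represented. Bolte and Pauwels [5] use convex interpolation to prescribe one trajectory of coordinate descent in the plane. Here a single convex function must reproduce all trajectories of a method, for all $\psi$. Energy inequalities are a standard way to certify the convergence of an algorithm [11]. We use one to construct a concave function that the algorithm maximizes block by block.

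Our main result is that a multiplier update comes from a regular coupling, as defined in §2, if and only if it has a continuous finite-dimensional realization satisfying a strict energy inequality. The update may be nonlinear and may have memory. Every relaxation factor in $(0,2)$ qualifies, and a constant inertia $\beta\ge0$ qualifies exactly when $\beta<1/2$. Two regular blocks give only the classical method. Three can reproduce the accelerated method on all problems having a dual solution in a prescribed ball.

In §2 we define the methods and the couplings, and in §3 we give the energy criterion. In §4 we treat linear updates. In §5 we find the threshold relaxation factor for each number of blocks, and in §6 we show how far acceleration is possible. The longest proof is in Appendix A.

All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A star denotes the convex conjugate. The level sets of $f$ are the sets $\{f\le c\}$, and $f$ is *superlinear* if $f(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. An *energy function* on a closed set containing $0$ is a continuous function that vanishes at $0$, is positive elsewhere, and has bounded level sets.

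## 2. A Coordinate Ascent Model for Multiplier Methods

Let $\psi$ be a closed proper convex function on $\mathbb R^n$. We study methods that start from $y^0=0$ and have the form

$$p^t=\operatorname*{argmin}_p\{\psi(p)+\|p-y^{t-1}\|^2/2\},\qquad r^t=p^t-y^{t-1},\qquad y^t=y^{t-1}+d^t. \tag{2.1}$$

For (1.1), $r^t$ is the constraint residual at a minimizer of the augmented Lagrangian. A *rule* specifies each $d^t$ as a function of $r^1,\dots,r^t$. The classical rule is $d^t=r^t$.

A *realization* of a rule consists of a closed set $\Xi\ni0$ in a Euclidean space, a state $\xi^0\in\Xi$, and a continuous map $(\xi,r)\mapsto(\xi^+,d)$ of $\Xi\times\mathbb R^n$ into itself, such that the recursion $(\xi^{t-1},r^t)\mapsto(\xi^t,d^t)$ computes the rule.

A *coupling with $K=N+1$ blocks* is a function of $p$ and $u=(u_1,\dots,u_N)$ of the form

$$W(p,u)=\|p-Au\|^2+g(Lu),\qquad Au=\sum_kA_ku_k,\quad Lu=\sum_kL_ku_k, \tag{2.2}$$

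together with a starting vector $u^0$ such that $Au^0=0$ and $g(Lu^0)<\infty$. Here $g$ is convex with values in $[0,+\infty]$, and the blocks $u_k$ may have any finite dimensions. The coupling does not depend on $\psi$. We call it *quadratic* if $g=\|\cdot\|^2$.

[The form (2.2) is forced. Let $W$ be convex and bounded below, and suppose that minimizing $\psi+W(\cdot,u)/2$ is a proximal step from $y(u)$ for all linear $\psi$. Then $W(p,u)=\|p-y(u)\|^2+g(u)$. Convexity in $u$ for every $p$ makes $y$ affine on the domain of $g$, and $g=\min_pW$ is convex.]

We apply the block coordinate relaxation (BCR) algorithm of [19], in cyclic order, to the concave function

$$\Phi(p,u)=-\psi(p)-W(p,u)/2 .$$

**The BCR Algorithm.** At iteration $t$, obtain $p^t$ by maximizing $\Phi(\cdot,u^{t-1})$. Then obtain $u^t$ from $u^{t-1}$ by minimizing $W(p^t,\cdot)$ exactly in $u_1,\dots,u_N$, in turn.

We say that the coupling *generates* a rule if, for every sequence $p^1,p^2,\dots$ in $\mathbb R^n$, some choice of minimizers in the blocks $u_k$ gives $Au^t=y^t$ for all $t$, with $y^t$ computed by the rule. The BCR algorithm is then the method (2.1) for every $\psi$. It remains so when the proximal steps are inexact or $\psi$ changes between iterations. [A similar notion of equivalence between algorithms is used in [12].]

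A coupling is *regular* if it satisfies the following assumption.

**Assumption A:**

(a) $g$ is real valued, differentiable, strictly convex and superlinear, and $g(0)=0$.

(b) The map $u\mapsto(Au,Lu)$ is onto, and its restriction to each block is one-to-one.

(c) (Sufficient ascent.) For some $\varepsilon>0$, we have $W(p^t,u^{t-1})-W(p^t,u^t)\ge\varepsilon\|p^t-Au^{t-1}\|^2$ for all $t$ and all sequences $\{p^t\}$.

For a regular coupling the block minimizers exist and are unique. Also $\min_uW(p,u)=0$ for all $p$, so maximizing $\Phi$ is equivalent to minimizing $\psi$. In fact $\Phi$ is the dual functional of

$$\begin{array}{ll}\text{Minimize}&h(x)+\|v\|^2/2+(g/2)^*(w)\\ \text{subject to}&Bx+v=b,\qquad A_k^Tv=L_k^Tw,\quad k=1,\dots,N.\end{array}$$

The last $N$ constraints force $(v,w)=0$, so this is a reformulation of (1.1) of the kind used in [19, §4 and §6]. If $K=2$, the single step in $u$ gives $Au^t=p^t$. Hence a regular coupling with two blocks generates only the classical rule.

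## 3. The Energy Criterion

We begin with a necessary condition that needs no regularity.

**Proposition 1** If a coupling with $K$ blocks generates a rule, then, with $C=g(Lu^0)$,

$$\sum_{s=1}^t\Big(\|r^s-d^s\|^2+\frac{\|d^s\|^2}{K-1}\Big)\le C+\sum_{s=1}^t\|r^s\|^2 \tag{3.1}$$

for all $t$ and all $r^1,\dots,r^t$.

**Proof:** Suppose that one block minimization takes $u$ to $u'$. The function
$$\theta\mapsto W(p,u'+\theta(u-u'))-\theta^2\|A(u-u')\|^2$$
is convex on $[0,1]$ and has a nonnegative right derivative at $0$. Hence

$$W(p,u)-W(p,u')\ge\|Au-Au'\|^2. \tag{3.2}$$

The $N$ displacements of $Au$ in iteration $s$ add up to $d^s$. By the Cauchy–Schwarz inequality,

$$g(Lu^s)+\|r^s-d^s\|^2+\|d^s\|^2/N\le g(Lu^{s-1})+\|r^s\|^2. \tag{3.3}$$

Sum over $s$ and use $g\ge0$. Q.E.D.

[The proof covers any order of relaxation with at most $N$ steps in $u$ between consecutive steps in $p$.]

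The next result is a converse. With $\alpha=0$, it says that a strict form of (3.3) is sufficient, at the price of one more block. Neither convexity nor differentiability of $V$ is assumed.

**Proposition 2** Let $K\ge3$, $0\le\alpha<1$ and $\varepsilon>0$. Suppose that a rule has a realization and an energy function $V$ on $\Xi$ such that, for all $(\xi,r)\ne0$,

$$V(\xi^+)+\|r-d\|^2+\alpha\|r\|^2+\frac{\|d-\alpha r\|^2}{K-2}+\varepsilon(\|r\|^2+\|d\|^2)<V(\xi)+\|r\|^2. \tag{3.4}$$

Then the rule is generated by a regular coupling with $K$ blocks.

We prove this in Appendix A. In the construction, the block $u_1$ records the residual and moves the multiplier by $\alpha r$. The other $K-2$ auxiliary blocks share the rest of the move equally. The function $g$ comes from an extension argument, and we do not claim that its gradient is Lipschitz.

The two propositions give our main result.

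**Proposition 3** A rule is generated by a regular coupling if and only if it has a realization and an energy function $V$ such that, for some $\varepsilon>0$,

$$V(\xi^+)+\|r-d\|^2+\varepsilon(\|r\|^2+\|d\|^2)<V(\xi)+\|r\|^2,\qquad\forall\,(\xi,r)\neq0. \tag{3.5}$$

**Proof:** If (3.5) holds, apply Proposition 2 with $\alpha=0$, with $\varepsilon/2$ in place of $\varepsilon$, and with $K\ge2+2/\varepsilon$.

Conversely, take a regular coupling that generates the rule. Each block step minimizes the strictly convex superlinear function $g(\xi)+\|r\|^2$ of $(\xi,r)=(Lu,p-Au)$ over a translate of a fixed subspace. Hence a pass through the $N$ blocks defines a continuous map $(\xi,r)\mapsto(\xi^+,d)$.

Let $\Delta(\xi,r)$ be the decrease of $W$ in this pass. If $\Delta(\xi,r)=0$, then no block moves, so $L^T\nabla g(\xi)=2A^Tr$. By Assumption A (b), $r=0$ and $\nabla g(\xi)=0$, whence $\xi=0$. Thus $\Delta>0$ away from the origin.

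Let $\Xi$ be the closure of the set of states reachable from $\xi^0=Lu^0$. It is invariant by continuity. If all residuals are zero, then $g(\xi^t)$ is nonincreasing and $\Delta(\xi^t,0)\to0$, so $\xi^t\to0$. Hence $0\in\Xi$. On $\Xi\times\mathbb R^n$ we have $\Delta\ge\varepsilon\|r\|^2$ by Assumption A (c), and $\Delta\ge\|d\|^2/N$ by (3.3). Averaging these two bounds with $\Delta>0$ gives (3.5) for $V=g$ and a smaller $\varepsilon$. Q.E.D.

Inequality (3.5) is what one would use to prove that $\psi(p^t)+(\|p^t-y^t\|^2+V(\xi^t))/2$ decreases, knowing only that $p^t$ is no worse than $p^{t-1}$ in the proximal subproblem. Proposition 3 says that every method with such a descent proof is itself an exact coordinate ascent method on a concave function.

## 4. Application to Linear Rules

Consider the rule

$$d^t=\sum_{j=0}^{t-1}\rho_jr^{t-j}, \tag{4.1}$$

where the $\rho_j$ are real scalars and $\rho(z)=\sum_j\rho_jz^j$ is a rational function.

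**Proposition 4** The following are equivalent:

(a) The rule (4.1) is generated by a regular coupling.

(b) It is generated by a regular quadratic coupling.

(c) $\rho$ has no pole in the disk $|z|\le1$, and $|1-\rho(z)|<1$ there.

If $\rho$ has no zero on the unit circle, these are also equivalent to:

(d) The rule is generated by some coupling.

**Proof:** Clearly (b) implies (a), and (a) implies (d).

Suppose that (a) holds. Summing the inequalities in Assumption A (c) gives
$$\sum_{s\le t}\|r^s-d^s\|^2\le g(Lu^0)+(1-\varepsilon)\sum_{s\le t}\|r^s\|^2 .$$
The rule is linear, so scaling the residuals removes the constant. The $\ell^2$ norm of a causal convolution is the supremum of the modulus of its transfer function on the unit disk. This proves (c).

Under (d), the same scaling turns (3.1) into $\sum_{s\le t}\|r^s-(K/N)d^s\|^2\le\sum_{s\le t}\|r^s\|^2$. Hence $|1-(K/N)\rho|\le1$ on the closed disk, which gives $|1-\rho|<1$ wherever $\rho\ne0$. If $\rho$ has no zero on the circle, (c) follows from the maximum principle.

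It remains to derive (b) from (c). We may take $n=1$ and then use the same coupling in each coordinate. The strict bounded real lemma [20, Chapter 21] states that, under (c), there is a real square matrix $T$ with $\|T\|<1$ and scalar upper left block $T_{11}$ such that

$$1-\rho(z)=T_{11}+zT_{12}(I-zT_{22})^{-1}T_{21}.$$

Thus the rule is $(r^t-d^t,\xi^t)=T(r^t,\xi^{t-1})$, with $\xi^0=0$. We write $T$ as a product of projections by the familiar device of many small rotations (cf. [14]).

Let $H$ be the space on which $T$ acts. Choose an integer $J$ with $\kappa=\cos^{2J}(\pi/2J)>\|T\|$. Define isometries from $H$ into $H^3$ by

$$I_0v=(v,0,0),\qquad I_1v=(0,v,0),\qquad I_2v=\big(Tv/\kappa,\ 0,\ (I-T^TT/\kappa^2)^{1/2}v\big).$$

The range of $I_1$ is orthogonal to the other two ranges. For $j=1,\dots,J$ and $\theta_j=j\pi/2J$, let $E_j$ be the range of $\cos\theta_j\,I_0+\sin\theta_j\,I_1$, and let $E_{J+j}$ be the range of $\cos\theta_j\,I_1+\sin\theta_j\,I_2$. Let $E_{2J+1}$ be the range of $I_0$. Successive projection on $E_1,\dots,E_{2J}$ takes $I_0v$ to $\kappa I_2v$. The last projection takes this to $I_0Tv$.

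Put $N=2J+1$ and $u^0=0$. Regard $(p-Au,Lu)$ as a vector of $H^3$, with $p-Au$ as its first scalar coordinate. Choose $(-A_k,L_k)$ to be a linear bijection onto $E_k^\perp$. For $g=\|\cdot\|^2$, minimization in $u_k$ projects this vector on $E_k$, while a new $p^t$ resets its first coordinate to $r^t$. Hence the coupling generates the rule. Assumption A (b) holds because $E_J\cap E_N=\{0\}$, and Assumption A (c) holds with $\varepsilon=1-\|T\|^2$. Q.E.D.

**Corollary 4** The relaxed rule $d^t=\rho r^t$, with $\rho\neq0$, is generated by a coupling if and only if $0<\rho<2$. The inertial rule $y^t=p^t+\beta(p^t-p^{t-1})$, with $p^0=0$ and $\beta\ge0$, is generated by a coupling if and only if $\beta<1/2$.

**Proof:** The first claim is immediate. For the second, $\rho(z)=1+\beta/(1-\beta z)$, which has no zero on the unit circle. Condition (c) says that $\beta<1$ and $\beta/(1-\beta)<1$. Q.E.D.

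[The bound $1/2$ is known as a sufficient condition for descent in nonconvex inertial methods [15].]

## 5. Over-Relaxation is a Special Case

We now count the blocks that over-relaxation needs. Let

$$\bar\rho_K=\begin{cases}(1+\sqrt{K-1})/2,&3\le K\le5,\\ 2-2/(K-1),&K\ge5.\end{cases}$$

**Proposition 5** Let $K\ge3$, and consider the rule $d^t=\rho r^t$ with $\rho>1$.

(a) If $\rho<\bar\rho_K$, it is generated by a regular coupling with $K$ blocks. If $\rho>\bar\rho_K$, it is generated by no coupling with $K$ blocks.

(b) It is generated by a quadratic coupling with $K$ blocks if and only if $\rho\le1+\cos^{K-1}\big(\pi/(K-1)\big)$.

**Proof:** (a) Let $M=K-2$ and
$$F(\alpha)=\alpha+(\rho-\alpha)^2/M-\rho(2-\rho).$$
Over $\alpha\ge0$, $F$ is least at $\bar\alpha=\max\{0,\rho-M/2\}$. The value $F(\bar\alpha)$ is $\rho^2(1+1/M)-2\rho$ if $\rho\le M/2$, and is $\rho^2-\rho-M/4$ otherwise. It increases strictly with $\rho\ge1$ and vanishes at $\rho=\bar\rho_K$.

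If $\rho<\bar\rho_K$, then $F(\bar\alpha)<0$, and in particular $\bar\alpha<1$. So (3.4) holds with $\Xi=\{0\}$, $\alpha=\bar\alpha$ and a small $\varepsilon$, and Proposition 2 applies.

Now suppose that a coupling with $K$ blocks generates the rule, and let $C=g(Lu^0)$. Fix a unit vector $v$ and take $p^1=\lambda v$ with $\lambda>0$. The first auxiliary step decreases $W$ by

$$Q(\lambda)=C+\max\{2\lambda\langle v,Au\rangle-\|Au\|^2-g(Lu)\},$$

where $u$ differs from $u^0$ only in the block $u_1$. The function $Q$ is convex, and $0\le Q(\lambda)\le\lambda^2+C$. Wherever it is differentiable, every maximizer satisfies $\langle v,Au\rangle=Q'(\lambda)/2$.

The other $M$ blocks bring $Au$ to $\rho\lambda v$, where $W\ge(1-\rho)^2\lambda^2$. By (3.2), for almost all $\lambda$,

$$Q+(\rho\lambda-Q'/2)^2/M\le\rho(2-\rho)\lambda^2+C. \tag{5.1}$$

Put $\kappa=2(\rho-\bar\alpha)/M$. Then $0<\kappa\le1$ and $\kappa\bar\alpha=\bar\alpha$. Convexity of the square gives
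$$(\rho\lambda-Q'/2)^2/M\ge(\rho-\bar\alpha)^2\lambda^2/M-\kappa\lambda(Q'/2-\bar\alpha\lambda).$$
Inserting this and $Q\ge\kappa Q$ in (5.1), we obtain $\kappa(Q-\lambda Q'/2)+F(\bar\alpha)\lambda^2\le C$. Equivalently,

$$\big(Q/\lambda^2\big)'\ge\frac2\kappa\Big(\frac{F(\bar\alpha)}\lambda-\frac C{\lambda^3}\Big).$$

Since $Q/\lambda^2$ is locally Lipschitz and bounded on $[1,\infty)$, integration gives $F(\bar\alpha)\le0$. Hence $\rho\le\bar\rho_K$.

(b) For a quadratic coupling, the $k$th step projects $(p-Au,Lu)$ orthogonally on a fixed subspace. Let $T$ be the product of these $N$ projections. Hold $p^t$ equal to some $p\ne0$. The first component of $T^t(p,Lu^0)$ is then $(1-\rho)^tp$. By the Cayley–Hamilton theorem, $1-\rho$ is an eigenvalue of $T$.

The projections turn a corresponding real eigenvector through angles $\theta_k\in[0,\pi/2)$ and finally reverse its direction. Thus $\sum_k\theta_k\ge\pi$ and $\prod_k\cos\theta_k=\rho-1$. Concavity of $\log\cos$ gives $\rho-1\le\cos^N(\pi/N)$.

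Conversely, suppose that this inequality holds, so that $N\ge3$. By continuity there are $\theta_k\in(0,\pi/2)$ with sum $\pi$ and $\prod_k\cos\theta_k=\rho-1$. Let $E_k$ be the line in the plane at angle $\theta_1+\dots+\theta_k$ to the first axis. Projection on these lines takes $(r,0)$ to $((1-\rho)r,0)$. Define the blocks from the $E_k$ as in the proof of Proposition 4. Q.E.D.

We do not decide the endpoint $\rho=\bar\rho_K$ in (a). The table shows the first thresholds, rounded. Nonquadratic couplings reach further, and (1.3) is extremal among quadratic couplings with four blocks.

| $K$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| all couplings | 1.207 | 1.366 | 1.5 | 1.6 | 1.667 |
| quadratic couplings | 1 | 1.125 | 1.25 | 1.347 | 1.422 |

## 6. Truncated Acceleration is a Special Case

A standard form of the accelerated proximal method [8, 13] is

$$y^t=p^t+\beta_t(p^t-p^{t-1}),\qquad\beta_t=(t-1)/(t+2),\qquad p^0=0. \tag{6.1}$$

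Here $\beta_t\to1$, far beyond the bound of Corollary 4. Nevertheless we have the following result.

**Proposition 6** For every $n$ and every $R>0$, there is a regular coupling with three blocks whose BCR iterates satisfy the following, for every closed proper convex $\psi$ on $\mathbb R^n$ with a minimizer $p^*$.

(a) If $\|p^*\|\le R$, they coincide with the iterates of (6.1), and $\psi(p^t)-\psi(p^*)\le2\|p^*\|^2/(t+1)^2$.

(b) If $\psi$ has bounded level sets, then $\psi(p^t)-\psi(p^*)=O(1/t^2)$, whatever the size of $p^*$.

**Proof:** We truncate the inertial term, in the spirit of the summability safeguard of [1]. Put $e^0=0$. Let $e^t$ be the projection of $\beta_t(e^{t-1}+r^t)$ on the ball of radius $4R(t+1)^{-3/4}$ about $0$, and let $d^t=r^t+e^t$. Then $y^t=p^t+e^t$ and $e^{t-1}+r^t=p^t-p^{t-1}$.

This rule has a realization on $\Xi=\{(\tau,e):0\le\tau\le1,\ \|e\|\le4R\tau^{3/4}\}$, with $\xi^0=(1,0)$. Namely, $\tau^+=\tau/(1+\tau)$, and $e^+$ is the projection of $\frac{1-\tau}{1+2\tau}(e+r)$ on the ball of radius $4R(\tau^+)^{3/4}$.

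Take $K=3$, $\alpha=3/4$, $\varepsilon=1/32$ and $V=256R^2\tau^{1/2}$. Apart from $V(\xi^+)$, the left side of (3.4) is at most
$$\tfrac{31}{32}\|r\|^2+4\|e^+\|^2\le\tfrac{31}{32}\|r\|^2+64R^2\tau^{3/2}.$$
For $0<\tau\le1$ we have $1-(1+\tau)^{-1/2}>\tau/4$, so $V(\xi)-V(\xi^+)>64R^2\tau^{3/2}$. If $\tau=0$, then $\xi=\xi^+=0$. Hence (3.4) holds, and Proposition 2 supplies the coupling.

The rate follows from the usual estimate for accelerated methods [3]. Put $a_t=(t+1)/2$, $\Delta_t=\psi(p^t)-\psi(p^*)$, and
$$z^t=p^t+(a_t-1)(p^t-p^{t-1}),\qquad\tilde z^t=p^t+a_{t+1}e^t .$$
Then $\tilde z^0=0$ and $z^t=\tilde z^{t-1}+a_tr^t$. Also $\tilde z^t$ is the projection of $z^t$ on a ball $B_t$ about $p^t$ of radius at least $2R(t+1)^{1/4}$.

Since $-r^t\in\partial\psi(p^t)$, we have $a_t\Delta_t-(a_t-1)\Delta_{t-1}\le-\langle r^t,z^t-p^*\rangle$. Multiplying by $2a_t$ and using $a_t(a_t-1)\le a_{t-1}^2$ gives

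$$2a_t^2\Delta_t+\|z^t-p^*\|^2\le2a_{t-1}^2\Delta_{t-1}+\|\tilde z^{t-1}-p^*\|^2. \tag{6.2}$$

For $t=1$ the terms in $\Delta_0$ are absent.

For (a), suppose that no truncation occurs before iteration $t$. By (6.2), $z^1,\dots,z^t$ lie within distance $R$ of $p^*$. So does $p^t$, which is a convex combination of them. Hence $z^t\in B_t$, and no truncation occurs at iteration $t$. Induction and (6.2) prove (a).

For (b), we have $\psi(p^t)\le-\Phi(p^t,u^t)\le-\Phi(p^1,u^0)$, so $\{p^t\}$ is bounded. Thus $p^*\in B_t$ for large $t$, and then $\|\tilde z^t-p^*\|\le\|z^t-p^*\|$. The left side of (6.2) is therefore eventually nonincreasing. Q.E.D.

[These rates concern $\psi(p^t)$, not the values of $\Phi$.] The restriction in (a) cannot be removed, however many blocks are used.

**Proposition 7** For any rule generated by a coupling and any $t\ge1$, there is a closed proper convex $\psi$ with bounded level sets and a minimizer $p^*$ such that $\psi(p^t)-\psi(p^*)>\|p^*\|^2/(8t)$. In particular, no coupling generates the untruncated rule (6.1).

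**Proof:** Fix a unit vector $v$ and $\gamma>0$, and apply the rule to the residuals $r^s=\gamma v$. Let $\sigma_s=\langle v,y^s\rangle$. By (3.1),
$$\sigma_s^2/s\le\sum_{j\le s}\|d^j\|^2\le C+2\gamma\sigma_s ,$$
so $\sigma_s\le2s\gamma+\sqrt{sC}$. Hence $\langle v,p^s\rangle\le D$ for $s\le t$, where $D=(2t-1)\gamma+\sqrt{tC}$.

We use the usual test function for proximal methods (cf. [17]). Let $\psi(p)=\gamma|2D-\langle v,p\rangle|$ on a closed ball containing $p^1,\dots,p^t$ and $p^*=2Dv$, and let $\psi=+\infty$ outside it. Since $-\gamma v\in\partial\psi(p^s)$ for $s\le t$, these points are the iterates (2.1) for $\psi$. Finally,
$$\frac{\psi(p^t)-\psi(p^*)}{\|p^*\|^2}\ge\frac{\gamma}{4D},$$
and the right side tends to $1/(8t-4)$ as $\gamma\to\infty$. The last claim follows because (6.1) satisfies the bound in Proposition 6 (a) for every $\psi$ with a minimizer. Q.E.D.

## Appendix A

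To prove Proposition 2, we prescribe the value and the gradient of $g$ at every point that the algorithm can visit, and then extend these data. Two lemmas are needed. The first is a strictly convex variant of the extension theorem of Azagra and Mudarra [2]. Its smoothing step follows their method, and the argument for the convex envelope is classical [7].

**Lemma 1** Let $S$ be a nonempty closed subset of a Euclidean space $Z$, and let $f:S\to\mathbb R$ and $G:S\to Z$ be continuous. Put $\ell_{z'}(z)=f(z')+\langle G(z'),z-z'\rangle$. Suppose that

(i) $\ell_{z'}(z)<f(z)$ for all distinct $z,z'\in S$;

(ii) $f(z)/\|z\|\to+\infty$ and $\ell_z(0)/(1+\|G(z)\|)\to-\infty$ as $\|z\|\to\infty$ in $S$.

Then there is a differentiable, strictly convex, superlinear $g:Z\to\mathbb R$ with $g=f$ and $\nabla g=G$ on $S$.

**Proof:** We first construct a strictly convex extension. For each integer $j\ge0$ such that $S_j=\{z\in S:j\le\|z\|\le j+1\}$ is nonempty, and for $s>0$, let

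$$\kappa_j(s)=\min\Big\{s,\ \inf\Big\{\frac{f(z)-\ell_{z'}(z)}{\|z-z'\|}:z'\in S_j,\ z\in S,\ \|z-z'\|\ge s\Big\}\Big\}.$$

By (i), (ii) and compactness, $\kappa_j$ is positive and nondecreasing, and tends to infinity. Let
$$\omega_j(s)=c_j\int_0^s\kappa_j(\tau)\frac{\tau}{1+\tau}\,d\tau ,$$
where $c_j\in(0,1]$ is chosen so that $\omega_j(2j+2)\le1$. Then $\omega_j(s)<s\kappa_j(s)\le s^2$ for $s>0$. For $z'\in S_j$, the function
$$m_{j,z'}(z)=\ell_{z'}(z)+\omega_j(\|z-z'\|)$$
is strictly convex and superlinear. It has value $f(z')$ and gradient $G(z')$ at $z'$, and it is less than $f$ on the rest of $S$.

Let $m$ be the supremum of all these functions. By (ii), they tend to $-\infty$ as $j\to\infty$, uniformly in $z'$ and on bounded sets. So on each ball $m$ is a maximum over a compact family. It follows that $m$ is finite, strictly convex and superlinear, and that $m=f$ on $S$. The subdifferential of such a maximum is the convex hull of the subdifferentials of the active functions [9, Chapter VI]. At $z\in S$ only $z'=z$ is active, so $m$ is differentiable there with gradient $G(z)$.

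We now smooth $m$. For $i\ge1$, a partition of unity on $Z\setminus S$ gives a function $g_i$, smooth on $Z\setminus S$, such that
$$m\le g_i\le m+\min\{1/i,\operatorname{dist}(\cdot,S)^2\}\quad\text{on }Z .$$
These bounds make $g_i$ differentiable at the points of $S$ as well. Its convex envelope $\hat g_i$ lies between $m$ and $g_i$.

Since $g_i$ is continuous and superlinear, each $z$ is a convex combination $\sum_l\lambda_lz_l$, with positive weights, such that $\hat g_i(z)=\sum_l\lambda_lg_i(z_l)$ [9, Chapter X]. An affine function supporting $\hat g_i$ at $z$ lies below $g_i$ and touches it at $z_1$, so its slope is $\nabla g_i(z_1)$. Hence $\hat g_i$ is differentiable.

Let $g=\sum_{i\ge1}2^{-i}\hat g_i$. The gradients of the $\hat g_i$ are locally uniformly bounded, because $m\le\hat g_i\le m+1$. So $g$ is differentiable. If $g$ were affine on a segment, then so would be each $\hat g_i$, and hence their limit $m$. Thus $g$ is strictly convex. Finally $g\ge m$, with equality on $S$, which gives the remaining claims. Q.E.D.

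The second lemma embeds a set in a larger space so that a given energy function has supporting affine functions there. Part (b) will let these functions support the preceding stage of the algorithm as well.

**Lemma 2** Let $V$ be an energy function on a closed set $\Theta$. Let $R:\Theta\to\mathbb R^n$ be continuous, with $\|R\|^2\le CV$ for some $C\ge1$. Then there are continuous maps $\chi,\gamma$ from $\Theta$ into a Euclidean space, both vanishing at $0$, such that $\chi$ is one-to-one, $\|\chi\|\ge V^{1/2}$, and $\|\chi\|+\|\gamma\|=O(1+V^{3/4})$. Moreover, the function
$$P(\theta,\theta')=V(\theta')+\langle\gamma(\theta'),\chi(\theta)-\chi(\theta')\rangle$$
has the following properties.

(a) $P(\theta,\theta')<V(\theta)$ for $\theta\ne\theta'$, and $P(0,\theta')\le-V(\theta')$.

(b) Let $\delta\in\mathbb R^n$, $s>0$ and $V_-=V(\theta)-\langle R(\theta),\delta\rangle+s$. If $\|\delta\|^2\le Cs$ and $\max\{V(\theta),\|\delta\|^2\}\le CV_-$, then
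$$P(\theta,\theta')-\langle R(\theta'),\delta\rangle<V_-,\qquad\forall\,\theta'\in\Theta .$$

**Proof:** Let $w=V^{1/4}$ and $\varphi=(w,\ R/w,\ w\theta/(1+\|\theta\|))$, with $\varphi(0)=0$. The map $\varphi$ is one-to-one, and it is continuous because $\|R/w\|\le\sqrt C\,w$. With $\Lambda=5C^3$, put
$$\chi=(w^2,\ \varphi,\ \|\varphi\|^2),\qquad\gamma=w^2\,(2,\ 2\Lambda\varphi,\ -\Lambda).$$
The growth bounds follow from $\|\varphi\|=O(w)$. Marking values at $\theta'$ by a prime, we have

$$V(\theta)-P(\theta,\theta')=(w^2-w'^2)^2+\Lambda w'^2\|\varphi-\varphi'\|^2, \tag{A.1}$$

which proves (a).

In (b) we have $V_->0$, since otherwise $V(\theta)=0$, $\delta=0$ and $V_-=s>0$. Suppose first that $w'\le w/(2C)$. By (A.1),
$$P-\langle R',\delta\rangle\le2w^2w'^2+\sqrt C\,w'^2\|\delta\|\le\frac{2C+C^{3/2}}{4C^2}\,V_-<V_- .$$

Otherwise $w<2Cw'$. The identity $R-R'=w(R/w-R'/w')+(w-w')R'/w'$ then gives $\|R-R'\|\le3Cw'\|\varphi-\varphi'\|$. Using $\|\delta\|^2\le Cs$ and (A.1), we obtain
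$$\langle R-R',\delta\rangle\le s/2+C\|R-R'\|^2/2<s+V(\theta)-P .$$
This is the required inequality. Q.E.D.

We turn to the proof of Proposition 2. Write $\eta=(\xi,r)$, $N=K-1$ and $M=K-2$, and let
$$\sigma(\eta)=V(\xi)+(1-\alpha)\|r\|^2-V(\xi^+)-\|r-d\|^2-\|d-\alpha r\|^2/M .$$
The hypothesis (3.4) reads

$$\sigma(\eta)>\varepsilon(\|r\|^2+\|d\|^2),\qquad\forall\,\eta\ne0. \tag{A.2}$$

By continuity, $\xi^+=0$ and $d=0$ at $\eta=0$.

**Step 1: two reductions.** Raising $\alpha$ from $0$ changes $\sigma$ by $O(\alpha)(\|r\|^2+\|d\|^2)$. So, after halving $\varepsilon$, we may assume that $0<\alpha<1$.

Next, append to the state a vector $e\in\mathbb R^n$, with $e^0=0$ and $e^+=r-d$, and add $\varepsilon\|e\|^2/4$ to $V$. Then (A.2) persists with $\varepsilon$ halved again. Hence we may assume that there is a continuous map $R_0$ on $\Xi$, namely $R_0=2e$, such that $R_0(\xi^+)=2(r-d)$ and $\|R_0\|^2$ is at most a constant multiple of $V$.

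**Step 2: the values of $g$.** Let $\nu(\xi)=\frac12\min_r\sigma(\xi,r)$. By (A.2), the minimum is attained, $\nu$ is continuous, and $\nu(\xi)>0$ for $\xi\neq0$. Also $\nu(\xi)\le\sigma(\xi,0)/2\le V(\xi)/2$. So $U=V-\nu$ is an energy function, and $V/2\le U<V$ away from $0$.

Define the following functions of $\eta$:

$$\delta=\frac{d-\alpha r}M,\qquad s=\frac{\sigma-\nu}M,\qquad R_k=2\big((1-\alpha)r-(k-1)\delta\big)\quad(1\le k\le N),$$

$$V_1=U(\xi)+\alpha(1-\alpha)\|r\|^2,\qquad V_k=V_{k-1}+\langle R_k,\delta\rangle-s\quad(2\le k\le N). \tag{A.3}$$

Note that $s\ge\sigma/(2M)$, which is positive for $\eta\neq0$. The quantities $W_k=V_k+\|R_k\|^2/4$ satisfy
$$W_1=U(\xi)+(1-\alpha)\|r\|^2,\qquad W_{k-1}-W_k=s+\|\delta\|^2 .$$
Summing, and using the definition of $\sigma$, gives $W_N=V(\xi^+)+\|r-d\|^2$. Since $R_N=2(r-d)$, we have

$$R_N=R_0(\xi^+),\qquad V_N=V(\xi^+). \tag{A.4}$$

The increments in (A.3) are nonincreasing in $k$, so $V_k$ is concave in $k$. As $V_N\ge0$, this gives $V_k\ge V_1/M$ for $k<N$. In the other direction, each of $V_k$, $\|R_k\|^2/4$ and $\|\delta\|^2$ is at most $W_1\le V_1/\alpha$. Also $\|\delta\|^2\le4Ms/\varepsilon$ by (A.2).

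Therefore $V_1,\dots,V_{N-1}$ are energy functions on $\Xi\times\mathbb R^n$. Moreover, there is a constant $C\ge1$ such that $\|R_0\|^2\le CV$, $\|R_k\|^2\le CV_k$ for $1\le k<N$, and

$$\|\delta\|^2\le Cs,\qquad\max\{V_k,\|\delta\|^2\}\le CV_{k-1}\quad(2\le k\le N). \tag{A.5}$$

**Step 3: the blocks.** Apply Lemma 2 to $(V,R_0)$ on $\Xi$, to $(U,0)$ on $\Xi$, and to $(V_k,R_k)$ on $\Xi\times\mathbb R^n$ for $1<k<N$. Denote the results by $\chi_k,\gamma_k,P_k$, with $k=0$ and $k=1$ for the first two. Put

$$a(\xi)=(\chi_0(\xi),\chi_1(\xi))\in Z_0,\qquad c(\eta)=\big(a(\xi),\ a(\xi^+),\ r,\ \delta,\ (\chi_k(\eta))_{1<k<N}\big)\in Y ,$$

where $Z_0$ and $Y$ are the corresponding product spaces. Padding with zeros, we regard $\gamma_0,\gamma_1$ as vectors of $Z_0$ and the other $\gamma_k$ as vectors of $Y$. Let $\Pi,\Pi_+,\Pi_r,\Pi_\delta$ be the projections of $Y$ on its first four factors.

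Let $Z=Z_0\times Y^{N-1}$, with factors numbered $0,\dots,N-1$. Write $[v]_k$ for the vector of $Z$ with $v$ in factor $k$ and zeros elsewhere. Each block $u_k$ ranges over $Y$, and

$$\begin{aligned}A_1v&=\alpha\Pi_rv,&L_1v&=[v]_1-[\Pi v]_0,\\ A_kv&=\Pi_\delta v,&L_kv&=[v]_k-[v]_{k-1}\qquad(1<k<N),\\ A_Nv&=\Pi_\delta v,&L_Nv&=[\Pi_+v]_0-[v]_{N-1}.\end{aligned}$$

Each $L_k$ is one-to-one. If all blocks equal $v$, then
$$(Au,Lu)=\big(\alpha\Pi_rv+M\Pi_\delta v,\ [\Pi_+v-\Pi v]_0\big).$$
So the range of $(A,L)$ contains $\mathbb R^n\times[Z_0]_0$. The blocks $1,\dots,N-1$ then supply the other factors in turn. This proves Assumption A (b).

**Step 4: the function $g$.** Let $S$ be the union of the pieces
$$S^0=\{[a(\xi)]_0:\xi\in\Xi\},\qquad S^k=\{[c(\eta)]_k:\eta\in\Xi\times\mathbb R^n\}\quad(1\le k<N).$$
The maps $a$ and $c$ are continuous and one-to-one, vanish at $0$, and tend to infinity with their arguments. So they are homeomorphisms onto closed sets, and the pieces meet only at $0$.

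Define $f$ and $G$ on $S$ by the following table, in which $\gamma_k$ and $R_k$ are evaluated at the given $\xi$ or $\eta$.

| point | $f$ | $G$ |
|---|---|---|
| $[a(\xi)]_0$ | $V(\xi)$ | $[\gamma_0]_0+[\Pi_+^T\gamma_0-\Pi_\delta^TR_0]_{N-1}$ |
| $[c(\eta)]_1$ | $V_1(\eta)$ | $[\gamma_1]_0+[\Pi^T\gamma_1+\alpha\Pi_r^TR_1]_1$ |
| $[c(\eta)]_k$, $1<k<N$ | $V_k(\eta)$ | $[\gamma_k]_k+[\gamma_k-\Pi_\delta^TR_k]_{k-1}$ |

Both maps are continuous and vanish at $0$. By inspection,

$$L_k^TG=A_k^TR_k\ \text{ on }S^k\quad(1\le k<N),\qquad L_N^TG=A_N^TR_0\ \text{ on }S^0. \tag{A.6}$$

We verify the hypotheses of Lemma 1. For $z'=0$, (i) holds because $f>0$ away from $0$. For $z'\neq0$, Lemma 2 (a) gives

$$\ell_{z'}(0)\le-f(z')<0. \tag{A.7}$$

[On $S^1$ this uses $\ell_{z'}(0)=P_1(0,\xi')-\alpha(1-\alpha)\|r'\|^2$.] The vector $G(z')$ involves only two factors of $Z$, and $\ell_{z'}$ equals $\ell_{z'}(0)$ on the other pieces. So it remains to check (i) at the nonzero points of two pieces. There are three cases.

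*Case $z'=[c(\eta')]_k$ with $1<k<N$.* On $S^k$, $\ell_{z'}$ equals $P_k(\eta,\eta')$, and Lemma 2 (a) applies. On $S^{k-1}$ it equals $P_k(\eta,\eta')-\langle R_k(\eta'),\delta(\eta)\rangle$. This is less than $V_{k-1}(\eta)$ by (A.3), (A.5) and Lemma 2 (b).

*Case $z'=[a(\xi')]_0$.* On $S^0$, $\ell_{z'}$ equals $P_0(\xi,\xi')$, and Lemma 2 (a) applies. On $S^{N-1}$ it equals $P_0(\xi^+,\xi')-\langle R_0(\xi'),\delta(\eta)\rangle$. This is less than $V_{N-1}(\eta)$ by (A.3)–(A.5) and Lemma 2 (b), with $\theta=\xi^+$.

*Case $z'=[c(\eta')]_1$.* On $S^1$, $\ell_{z'}$ equals
$$P_1(\xi,\xi')+\alpha(1-\alpha)(\|r\|^2-\|r-r'\|^2),$$
which is less than $V_1(\eta)$ for $\eta\ne\eta'$. On $S^0\setminus\{0\}$ it equals
$$P_1(\xi,\xi')-\alpha(1-\alpha)\|r'\|^2\le U(\xi)<V(\xi).$$

This proves (i). The bounds in Step 2 and Lemma 2 give $\|z\|+\|G(z)\|=O(1+f(z)^{3/4})$ on $S$. Together with (A.7), this proves (ii).

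Let $g$ be the extension given by Lemma 1. Since $g(0)=0$ and $\nabla g(0)=0$, it is nonnegative, and Assumption A (a) holds.

**Step 5: the iterates.** Choose $u^0$ with $Au^0=0$ and $Lu^0=[a(\xi^0)]_0$. Suppose that a pass begins with $Lu=[a(\xi)]_0$ and $p-Au=r$. Add $c(\eta)$ to the blocks $u_1,\dots,u_N$ in turn. Then $Lu$ takes the successive values
$$[c(\eta)]_1,\ \dots,\ [c(\eta)]_{N-1},\ [a(\xi^+)]_0 ,$$
while $2(p-Au)$ takes the values $R_1,\dots,R_N$.

By (A.4) and (A.6), the partial gradient $L_k^T\nabla g(Lu)-2A_k^T(p-Au)$ vanishes after the $k$th addition. Since $W$ is strictly convex in each block, these additions are exactly the steps of the BCR algorithm.

The pass moves $Au$ by $\alpha r+M\delta=d$ and ends with $Lu=[a(\xi^+)]_0$. By induction, the coupling generates the rule. The pass decreases $W$ by
$$V(\xi)+\|r\|^2-V(\xi^+)-\|r-d\|^2\ \ge\ \sigma(\eta)\ \ge\ \varepsilon\|r\|^2 ,$$
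so Assumption A (c) holds as well. Q.E.D.
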